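# Interactive Distributed Detection: A Short Proof by Fixing the Fusion Center's Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akofor and Chen showed that, with conditionally independent observations, a preliminary message from the fusion center to a sensor cannot increase the best Kullback–Leibler (KL) distance of a tandem network. Their proof first determines the optimal decision regions by a variational method. This paper proves the theorem in a few lines, for arbitrary distributions and without finding any optimal rule. Once the fusion center's observation is fixed, an interactive protocol is an ordinary quantizer, so its KL distance is an average of one-way KL distances. The same argument gives the extensions to multiple steps, multiple sensors and soft outputs. A six-point example proves that interaction can help at a fixed sample size. A related example shows that the multiple-step and multiple-sensor extensions cannot be combined if the fusion center may relay messages between sensors.

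**Index Terms:** Distributed detection, interactive fusion, Neyman–Pearson test, Kullback–Leibler distance.

## I. Introduction

Two sensors X and Y observe $x$ and $y$ in order to decide between hypotheses $H_0$ and $H_1$. The observations are *conditionally independent*, meaning independent under each hypothesis. Sensor X is the fusion center (FC) and makes the final decision $w$. Two architectures are compared:

$$
\begin{aligned}
&\text{one-way fusion (YX):}&& v=\delta(y),\quad w=\rho(x,v),\\
&\text{interactive fusion (XYX):}&& u=\gamma(x),\quad v=\delta(y,u),\quad w=\rho(x,v),
\end{aligned}
$$

where $u$, $v$ and $w$ are bits.

The interactive architecture was studied with a Bayesian criterion in [2]. Akofor and Chen [1] considered the Neyman–Pearson (NP) criterion and asked whether the extra bit $u$ can increase

1. the detection probability at a fixed sample size;
2. the KL distance of $(x,v)$, which is the error exponent when many samples are processed one at a time.

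They answered the first question affirmatively with a numerical Gaussian example. Their main theorem [1, Proposition IV.1] answers the second negatively.

The proof in [1] starts from an optimality criterion for convex objectives (Proposition II.1 there). Three functional derivatives of the KL distance then give the optimal regions of both architectures (Theorems IV.1 and IV.2). Finally, the XYX distance is written as a weighted sum of two terms, and each term is matched with the YX distance through its threshold equation. The multiple-step extension takes two more lemmas and an appendix. The later account in [3, Chapter 6] also rests on an optimality criterion for convex objectives.

The proof below uses only the chain rule for KL distance [4] and the fact that an average is at most a supremum. Neither ingredient is new. The chain-rule decomposition and the two-term sum both appear in [1]. Bounding a conditional KL distance by its best fixed choice is a step in Hayashi's converse for adaptive channel discrimination [5, Section VI]. It is also a step in Tay's analysis of feedback among many sensors [6, proof of Theorem 1], a subject studied earlier in [7], [8].

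The simplification comes from applying this bound to an *arbitrary* protocol, with the FC's *whole observation* held fixed. This removes the optimality criterion, the derivatives and the threshold equations, along with the assumptions that an optimum exists and that ties have probability zero. It also makes the number of steps irrelevant.

Section II proves the one identity that is needed. Section III treats the fixed sample size test and is not used for the main theorem. Section IV proves the main theorem, Section V gives its generalizations, and Section VI concludes.

**Notation:** *Under $H_i$, probability, expectation and density are written $P_i$, $E_i$ and $p_i$. Observation spaces are arbitrary measurable spaces, and all rules are measurable. Densities are taken with respect to a common dominating measure, such as the sum of the two laws, and $\sum_a$ denotes integration against that measure. As in [1], for any random variable or tuple $z$,*

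$$K[z]=E_0\log\frac{p_0(z)}{p_1(z)}\in[0,\infty].$$

*Logarithms are natural, $0\cdot\infty=0$, and $I\{\cdot\}$ is an indicator.*

## II. The Underlying Identity

A *quantizer* is a map from the observation space of $y$ to a finite set. In a deterministic protocol, every message $v$ is a function of $x$ and $y$. We write this as $v=q_x(y)$. Thus $q_a$ is the quantizer obtained by running the protocol with the FC's observation set to $a$.

**Proposition II.1.** *Let $x$ and $y$ be conditionally independent, and let $v=q_x(y)$ take finitely many values. Then*

$$K[x,v]=K[x]+\sum_a p_0(a)\,K[q_a(y)].\tag{1}$$

*In particular, if every $q_a$ belongs to a class $\mathcal Q$ of quantizers, then*

$$K[x,v]\;\le\;K[x]+\sup_{q\in\mathcal Q}K[q(y)]\;=\;\sup_{q\in\mathcal Q}K[x,q(y)].\tag{2}$$

*Proof:* Put $r_i(j|a)=P_i(q_a(y)=j)$. By independence, the density of $(x,v)$ at $(a,j)$ under $H_i$ is $p_i(a)\,r_i(j|a)$. Hence

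$$K[x,v]=E_0\log\frac{p_0(x)}{p_1(x)}+E_0\log\frac{r_0(v|x)}{r_1(v|x)}.$$

Given $x=a$, the second logarithm has mean $K[q_a(y)]$, which proves (1). The inequality in (2) bounds this average by the supremum. The equality in (2) is (1) with $q_a=q$ for all $a$. ∎

**Remarks.**

1) Infinite distances are allowed. The ratios $p_1(x)/p_0(x)$ and $r_1(v|x)/r_0(v|x)$ have mean at most $1$ under $H_0$. Since $\log t\le t$, both logarithms in the proof have integrable negative parts. This justifies splitting and iterating the expectation.

2) Randomization does not change the bound. Let the rules use a private or shared seed $\omega$ that is independent of the observations and has the same law under both hypotheses. Then $v=q_{x,\omega}(y)$. If each of these quantizers lies in $\mathcal Q$, apply (2) with $(x,\omega)$ in place of $x$:

$$K[x,v]\le K[x,\omega,v]\le K[x]+\sup_{q\in\mathcal Q}K[q(y)].$$

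This uses $K[x,\omega]=K[x]$ and the data processing inequality $K[g(z)]\le K[z]$, valid for every measurable $g$. Sections IV and V are therefore written for deterministic rules, and all suprema there are unchanged if randomization is allowed.

## III. The Fixed Sample Size Neyman–Pearson Test

The NP test maximizes $P_d=P_1(w=1)$ subject to a bound on $P_f=P_0(w=1)$. The following example shows a strict gain from interaction by exact calculation.

Let $x\in\{0,1\}$ and $y\in\{0,1,2\}$, with

$$p_0(x,y)=\frac12\cdot\frac13,\qquad p_1(x,y)=\frac{2^x}{3}\cdot\frac{2^y}{7}.\tag{3}$$

**Proposition III.1.** *In (3), under the constraint $P_f\le 1/2$, the XYX process attains $P_d=16/21$. Every YX process, randomized or not, has $P_d\le15/21$.*

*Proof:* The rules $u=x$, $v=I\{u+y\ge2\}$ and $w=v$ decide $H_1$ exactly on $A^*=\{x+y\ge2\}$. They give $P_f=1/2$ and $P_d=16/21$.

A deterministic test that decides $H_1$ on a set $A$ satisfies

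$$21P_d-18P_f=\sum_{(x,y)\in A}\left(2^{x+y}-3\right).$$

The summands are nonzero integers and are positive exactly on $A^*$. The sum is therefore $7$ for $A=A^*$ and at most $6$ for any other set.

No YX process has $A=A^*$. Otherwise the three-valued variable

$$y=I\{y\ge2\}+I\{y\ge1\}=\rho(0,v)+\rho(1,v)$$

would be a function of the bit $v$. So $21P_d-18P_f\le6$ for deterministic YX rules and, by averaging, for randomized ones. With $P_f\le1/2$ this gives $P_d\le15/21$. ∎

## IV. The Asymptotic Neyman–Pearson Test

As in [1], the same rules are applied to each of $n$ i.i.d. samples, and the FC decides from the pairs $(x_1,v_1),\dots,(x_n,v_n)$. Suppose $K[x,v]$ is finite and the false alarm level in $(0,1)$ is fixed. By the Chernoff–Stein lemma [4], the smallest miss probability is then $\exp(-nK[x,v]+o(n))$. The design objective is therefore $K[x,v]$.

### A. One-way tandem fusion (YX process)

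The best one-way distance is

$$K^{\rm YX}_{\max}=\sup_{q}K[x,q(y)]=K[x]+\sup_q K[q(y)],$$

where $q$ ranges over all binary quantizers.

### B. Interactive fusion (XYX process)

Let $K^{\rm XYX}_{\max}$ be the supremum of $K[x,v]$ over all rules $u=\gamma(x)$, $v=\delta(y,u)$.

**Theorem IV.1** (Akofor and Chen). *For any conditionally independent observations,*

$$K^{\rm XYX}_{\max}=K^{\rm YX}_{\max}.$$

*Proof:* For each $a$, the map $q_a=\delta(\cdot,\gamma(a))$ is a binary quantizer, so (2) gives $K[x,v]\le K^{\rm YX}_{\max}$. Conversely, every YX process is an XYX process in which Y ignores $u$. ∎

**Remarks.** The structure of the optimal rules, from which [1] derives the theorem, can be read off afterwards.

3) Write $\delta_j=\delta(\cdot,j)$. Identity (1) becomes

$$K[x,v]=P_0(u=0)\,K[x,\delta_0(y)]+P_0(u=1)\,K[x,\delta_1(y)].$$

So every XYX process is matched or beaten by one of its own two branches. In particular, one supremum in the theorem is attained if and only if the other is. When the common value is finite, $(\gamma,\delta)$ is optimal exactly when each branch used with positive $P_0$-probability is an optimal one-way rule. There is no further condition on $\gamma$.

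4) Suppose a binary quantizer $q$ maximizes $K[q(y)]$, and that $\alpha=P_0(q(y)=1)$ and $\beta=P_1(q(y)=1)$ satisfy $0<\alpha<\beta<1$. Its distance is the convex function

$$f(\alpha,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.$$

For the pair $(\alpha',\beta')$ of any other binary quantizer, the tangent plane at $(\alpha,\beta)$ gives

$$0\ge f(\alpha',\beta')-f(\alpha,\beta)\ge\frac{\beta-\alpha}{\beta(1-\beta)}\Big[(\beta'-\lambda\alpha')-(\beta-\lambda\alpha)\Big],$$

where

$$\lambda=\frac{\beta(1-\beta)}{\beta-\alpha}\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.$$

Thus $q$ maximizes $\sum_y q(y)\,[p_1(y)-\lambda p_0(y)]$. Up to ties and null sets, it is the likelihood ratio test $I\{p_1(y)>\lambda p_0(y)\}$. This is the threshold found for sensor Y in [1, Theorems IV.1 and IV.2].

## V. Generalizations

In each of the first three extensions, the interactive system can imitate the one-way system by ignoring the FC's messages. Only the upper bound needs proof, and by (2) it is enough to identify the class $\mathcal Q$.

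### A. Multiple-step memoryless interactive fusion

Let $N\ge3$ be odd. The sensors alternately produce bits

$$u_1=\Gamma_1(x),\qquad u_k=\begin{cases}\Gamma_k(y,u_{k-1}),&k\text{ even},\\ \Gamma_k(x,u_{k-1}),&k\ge3\text{ odd},\end{cases}$$

and $u_N$ is the final decision. The objective in [1, Section V-A] is $K[x,u_{N-1}]$.

**Corollary V.1.** *For every odd $N\ge3$, the supremum of $K[x,u_{N-1}]$ equals $K^{\rm YX}_{\max}$.*

*Proof:* With $x$ fixed, $u_{N-1}$ is a binary function of $y$. Apply (2). ∎

The proof still applies if each message depends on all earlier ones. It requires only that the final test use nothing beyond $x$ and the last bit from Y.

### B. Interactive fusion with several peripheral sensors

Replace Y by sensors ${\rm Y}_1,\dots,{\rm Y}_S$, whose joint observation $y=(y_1,\dots,y_S)$ is conditionally independent of $x$. The FC broadcasts $u=\gamma(x)$ and receives $v=(v_1,\dots,v_S)$, where $v_s=\delta_s(y_s,u)$. In the one-way system, $v_s=\delta_s(y_s)$.

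**Corollary V.2.** *The two systems have the same supremum of $K[x,v]$.*

*Proof:* With $x$ fixed, $u$ is constant, so each $v_s$ is a binary function of $y_s$ alone. Apply (2) with $\mathcal Q$ the class of such coordinatewise quantizers. ∎

Unlike [1, Section V-B], this does not require $y_1,\dots,y_S$ to be independent of one another.

### C. Interactive fusion with soft outputs

**Corollary V.3.** *Theorem IV.1 and Corollaries V.1 and V.2 remain true if the FC's messages have $m$ bits and the peripheral messages, in both systems, have $l$ bits.*

*Proof:* Replace "binary" by "$2^l$-valued" in the three proofs. None of them uses the FC's alphabet. ∎

### D. Multiple steps with several sensors

The end of [1, Section V-B] asserts that there is also no gain when multiple steps and several sensors are combined. The rules for this case are not written out there, and the answer depends on them. Let $v$ be the vector of last messages from the peripheral sensors.

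Suppose first that each message to ${\rm Y}_s$ depends only on $x$ and on messages from ${\rm Y}_s$. With $x$ fixed, induction on the step shows that the whole exchange with ${\rm Y}_s$ is a function of $y_s$. The proof of Corollary V.2 then applies, and the assertion is true.

If the FC broadcasts a bit computed from $x$ and all the replies just received, the assertion fails, because one sensor can carry another's message.

**Proposition V.1.** *Let $x$, $y_1$ and $y_2$ be mutually independent under each hypothesis. Let $y_1$ be distributed as $y$ in (3), and suppose that $K[x]<\infty$ and $K[y_2]<\frac13\log\frac98$. Then a five-step memoryless protocol with one-bit messages has a larger $K[x,v]$ than the supremum over one-way systems with one bit per sensor.*

*Proof:* At step 2, ${\rm Y}_1$ sends $I\{y_1\ge1\}$. At step 3, the FC broadcasts this bit. At step 4, ${\rm Y}_2$ sends it back, while ${\rm Y}_1$ sends $I\{y_1\ge2\}$. All other messages are constant. The final pair $v$ is a one-to-one function of $y_1$, so

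$$K[x,v]=K[x]+K[y_1]=K[x]+\tfrac13\log\tfrac{343}{216}.$$

A nonconstant binary quantizer of $y_1$ isolates one of the values $0$, $1$, $2$. The corresponding distances are

$$\tfrac13\log\tfrac{343}{243},\qquad\tfrac13\log\tfrac{686}{675},\qquad\tfrac13\log\tfrac{343}{243}.$$

By independence and data processing, a one-way system therefore achieves at most $K[x]+\frac13\log\frac{343}{243}+K[y_2]$. This is strictly smaller than the interactive value, since $243/216=9/8$. ∎

## VI. Conclusion

The KL distance of an interactive protocol is the $H_0$-average of the one-way distances obtained by fixing the FC's observation. Interaction thus gives no gain whenever the resulting quantizers are available to the one-way system. This proves the theorem of Akofor and Chen and each of its three extensions, with no regularity assumptions. The condition can fail when the FC relays messages between peripheral sensors, and interaction can then increase the KL distance.
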